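# Lower Bounds and the Exact Error Floor of Online Variance Reduced Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Klabjan attribute the divergence of Adam to gradient variance. They show that their Online VRADAM, with $m$ inner iterations, solves strongly convex problems up to an error $O(1/m)$. We determine how far this guarantee can be improved. Let $\lambda=\sigma^2/m$, where $\sigma^2$ bounds the variance of a mini-batch gradient. On $c$-strongly convex finite sums in dimension $d$, the worst-case error floor has exact order $c^{-1}\min\{d\lambda,\lambda^2/\epsilon\}$, where $\epsilon$ is the constant in Adam's denominator. The same formula holds for vanilla Adam with $\lambda=\sigma^2$. The factor $d$ cannot come from convergence to a wrong point, because every limit has error $O(\lambda/c)$. It comes from a new example, with a quadratic objective and strongly convex sample losses, in which the iterates start near the optimum, circulate, and climb. On a fixed problem with skewed noise, we show that the floor of Online VRADAM has exact order $m^{-4}$.

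## 1 Introduction

Mini-batch training minimizes an average $F=\frac1N\sum_{n=1}^Nf_n$ of losses on $\mathbb R^d$. Each iteration sees only $F^{\mathcal B}=\frac1b\sum_{n\in\mathcal B}f_n$, where $\mathcal B$ is a uniformly random set of $b$ indices, drawn independently of the past.

We study two methods in the form given by Wang and Klabjan (2022). Vector operations are coordinatewise. The first method is Adam (Kingma and Ba, 2015).

> **Algorithm 1: Adam.** Start with $u_0=v_0=0$. For $t=1,2,\dots$, let $g_t=\nabla F^{\mathcal B_t}(w_t)$ and
> $$u_t=\beta_1u_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad w_{t+1}=w_t-\frac{\alpha_tu_t}{\sqrt{v_t+\epsilon}}.$$

Wang and Klabjan show that Adam can fail on strongly convex problems, and they repair it by variance reduction. Their method, VRADAM, needs full gradients. For large models they replace the full gradient by a running mean, which gives the second method.

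> **Algorithm 2: Online VRADAM, resetting option.** For $t=1,2,\dots$, set $w_{t,1}=w_t$ and $u_0=v_0=0$. For $k=1,\dots,m$, draw a new batch $\mathcal B_k$ and let
> $$g_k=\nabla F^{\mathcal B_k}(w_{t,k})-\nabla F^{\mathcal B_k}(w_t)+\frac1k\sum_{l=1}^k\nabla F^{\mathcal B_l}(w_t).$$
> Update $u_k,v_k$ as in Algorithm 1 and set
> $$w_{t,k+1}=w_{t,k}-\alpha_t\gamma^{m-k}\frac{u_k/(1-\beta_1^k)}{\sqrt{v_k/(1-\beta_2^k)+\epsilon}}.$$
> The next snapshot is $w_{t+1}=w_{t,m+1}$.

We omit their safeguard projection, as their experiments do, and return to it in Section 4.

The *error floor* is the value of $F(w_t)-F^*$ that remains as $t\to\infty$. Theorem 5.6 of Wang and Klabjan bounds the floor of Algorithm 2 by $O(1/m)$. Their Theorem 4.2 for Adam likewise has a residual term linear in the variance. The hidden constants blow up as $\epsilon\to0$. Since $\epsilon$ is tiny in practice, one would like to know whether this is an artifact, and whether the floor is really proportional to the variance.

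We show that the variance has the right order only in special cases. The worst-case floor is quadratic in the variance until it reaches $d$ times the variance.

The main work is the lower bound. A rare large gradient biases one coordinate slightly, as in Reddi et al. (2018). We couple many such coordinates to three noise-free ones. The biases add up linearly, whereas the norm of the noise grows only like a square root. The resulting force drives the three coordinates around a loop, and each turn moves their mean uphill.

This paper makes three contributions.

1. We construct strongly convex finite sums on which both methods have a floor of order $c^{-1}\min\{d\lambda,\lambda^2/\epsilon\}$, for all $d,m,b,\sigma$ and $\epsilon$.
2. We prove a matching upper bound, and show that no convergent run can exhibit the factor $d$.
3. For a fixed problem, we improve $O(1/m)$ to $O(m^{-4})$ and identify the leading term of the bias.

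Section 2 discusses earlier work. Section 3 presents the example and the lower bound, and Section 4 the upper bounds. All proofs are in the appendix.

## 2 Literature Review

**Error floor of Adam:** Reddi et al. (2018) introduced counterexamples based on rare large gradients. Wang and Klabjan (2022) made them unconstrained and strongly convex, and Heilman and Mohanty (2026) extended the regret counterexample to all momentum parameters. Kim (2026) gives a finite-horizon lower bound under bounded variance. These examples are one-dimensional.

Zaheer et al. (2018) bound the floor linearly in the variance, and Zhang et al. (2022) show that it shrinks as $\beta_2\to1$. Dereich and Jentzen (2024) introduced the Adam vector field and treated the update as a Lipschitz function of the gradient history. We use both ideas.

The closest upper bounds are those of Dereich et al. (2025, 2026). For a fixed strongly convex problem, they bound Adam's asymptotic distance to the minimizer by $O(1/b)$, and the first of these papers supports this rate by simulations. An upper bound quadratic in the variance is thus known for Adam, with a problem-dependent constant. We determine the worst-case dependence on $c,d,\sigma$ and $\epsilon$ and prove that it is attained.

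**Variance reduction:** VRADAM combines Adam with SVRG (Johnson and Zhang, 2013). For its online version, we know of no earlier lower bound and no improvement of $O(1/m)$.

**Sign methods:** Bernstein et al. (2018) bound the floor of signSGD by the $\ell_1$ norm of the coordinatewise standard deviations. Tao et al. (2026) prove lower bounds for $\ell_1$ stationarity starting from one-dimensional examples. Separable examples cannot give the factor $d$ in the loss, as explained after Theorem 4.1.

Karimireddy et al. (2019) give convex problems on which sign steps remain on a line that misses the optimum. Chen et al. (2020) relate sign methods to coordinatewise medians, and Safaryan and Richtárik (2021) control them through third moments. Our passage from a differential equation to the iterates follows the standard attractor argument of stochastic approximation (Benaïm, 1999).

## 3 Divergent Examples with Small Variance

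**Assumption 3.1.** **(1)** Each $f_n$ has a Lipschitz gradient, and $F$ is $c$-strongly convex with minimizer $w^*$. **(2)** $\mathbb E\|\nabla F^{\mathcal B}(w)-\nabla F(w)\|^2\le\sigma^2$ for all $w$, where $\sigma>0$. **(3)** The hyper-parameters satisfy $0\le\beta_1<\sqrt{\beta_2}<1$, $0<\gamma<1$, $\epsilon>0$, $\alpha_t>0$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

For Adam we set $m=1$. For both methods, define
$$\lambda=\frac{\sigma^2}{m},\qquad \mathcal E=\min\Big\{d\lambda,\ \frac{\lambda^2}{\epsilon}\Big\}.$$
The letter $C$ denotes positive constants that depend only on $\beta_1,\beta_2,\gamma$.

We first describe the example. Indices $j$ of vectors in $\mathbb R^3$ are taken modulo 3, and $(Dy)_j=y_j-y_{j+1}$. Let $A$ be a large absolute constant and $R=10A$. Define $U^j:\mathbb R^3\to\mathbb R^3$ by
$$U^j_j(x)=R-x_{j-1},\qquad U^j_{j+1}(x)=x_{j-1}-A,\qquad U^j_{j+2}(x)=A-R.$$
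Take a smooth partition of unity $\omega_1,\omega_2,\omega_3$ with $\omega_j(x)=0$ unless $x_j<\min_lx_l+1$. Let $U$ be $\sum_j\omega_jU^j$ times a smooth, compactly supported cutoff that equals one on $\|x\|_\infty\le3R$. The entries of $U$ sum to zero, and $D^\top D=3I$ on such vectors. Hence
$$e(z):=-\tfrac83DU(8z)\quad\text{satisfies}\quad-\tfrac18D^\top e(Dy/8)=U(Dy).\tag{1}$$

The variables are $y\in\mathbb R^3$ and $z_1,\dots,z_P\in\mathbb R^3$, with mean $\bar z$. The objective is
$$F(y,z)=\frac{\rho\kappa}2\Big(\|y\|^2+\sum_i\|z_i\|^2\Big)+\frac{\rho\Lambda}2\sum_i\|z_i-Dy/8\|^2 ,$$
with positive parameters $\rho,\kappa,\Lambda$. Split $\{1,\dots,P\}$ into $Q\le N$ groups $I_1,\dots,I_Q$ of equal size. For a small $\xi\in(0,1)$, let $\psi$ be smooth and compactly supported, with $\psi(s)=s$ for $|s|\le\xi$, $|\psi|\le2\xi$ and $|\psi'|\le1$. Put
$$\chi_n(z)=\sum_{i\in I_n}\langle e(\bar z),\psi(z_i-\bar z)\rangle,\qquad\bar\chi=\frac1Q\sum_{n=1}^Q\chi_n .$$
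The sample losses are $f_n=F+N\rho(\chi_n-\bar\chi)$ for $n\le Q$, and $f_n=F$ otherwise. We call this the **Ratchet Problem**.

The idea is as follows. Both methods nearly ignore rare large gradients, so $z_i$ settles where $\nabla_{z_i}F$ is close to $\rho e(\bar z)$. By (1), this adds about $\rho P\,U(Dy)$ to $\nabla_yF$. The added entries sum to zero, but normalization makes a coordinate move at almost unit speed whatever the size of its gradient. The field $U$ keeps two coordinates rising and one falling for longer than the reverse.

**Theorem 3.2.** *Fix either method, integers $d,m,b\ge1$, numbers $\sigma>0$ and $\delta\in(0,1)$, and hyper-parameters as in Assumption 3.1(3). For every sufficiently small $c>0$, there are a problem satisfying Assumption 3.1 and an initial point with $F(w_1)-F^*\le\delta/c$ such that*
$$\mathbb P\Big(\liminf_{t\to\infty}\,F(w_t)-F^*\ge\frac{\mathcal E}{Cc}\Big)\ge1-\delta .$$
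*The objective $F$ is quadratic, and every $f_n$ is smooth and $(c/2)$-strongly convex.*

The constant $C$ does not depend on $\delta$, so the initial error can be an arbitrarily small fraction of the final error. By rescaling, taking $c$ small is equivalent to fixing $c$ and multiplying the learning rates by a small constant. The condition number of the Ratchet Problem is large, and we have not optimized it.

The failure persists when every individual gradient is accurate.

**Corollary 3.3.** *Let $b=1$, $0<\sigma\le1$, $d\ge Cm/\sigma^2$ and $\epsilon\le\sigma^4/(Cm^2)$. The problem in Theorem 3.2 can be chosen so that*
$$\|\nabla f_n(w)-\nabla F(w)\|\le\sigma\quad\text{for all }n\text{ and }w,$$
*and yet $\liminf_t\|\nabla F(w_t)\|\ge1$ with probability at least $1-\delta$.*

Thus no positive noise level and no finite inner loop guarantee a small gradient uniformly in $d$ and $\epsilon$.

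## 4 Matching Upper Bounds

**Theorem 4.1.** *Under Assumption 3.1, both methods satisfy, from any initial point,*
$$\limsup_{t\to\infty}\,F(w_t)-F^*\le\frac{C\mathcal E}{c}\quad\text{almost surely.}$$
*Almost surely on the event that $w_t$ converges, the limiting error is at most $C\min\{\lambda,\lambda^2/\epsilon\}/c$.*

Theorems 3.2 and 4.1 give the worst-case floor of Online VRADAM as
$$\Theta\left(\frac1c\min\Big\{\frac{d\sigma^2}{m},\ \frac{\sigma^4}{\epsilon m^2}\Big\}\right).$$
The order $1/m$ is correct for $m\le\sigma^2/(d\epsilon)$, where it carries a factor $d$. Beyond that point the order is $1/m^2$.

The factor $d$ requires both non-convergence and coupling between coordinates. Indeed, if all losses are separable, applying Theorem 4.1 to each coordinate gives a floor of at most $C\lambda/c$.

For comparison, the proof of Wang and Klabjan yields a floor of order $\frac{G^2}{c}\cdot\frac{G}{m\sqrt\epsilon}$, where $G\ge\sqrt\epsilon$ bounds the sample gradients. This improves on the trivial bound $G^2/(2c)$ only when the second factor is small. Theorem 4.1 squares that factor.

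Their projection does not change the worst-case order. Appendix A.3 covers it in the upper bound. For the lower bound, their projection radius must exceed $\sqrt2\|w^*\|$, so translating our examples far from the origin keeps it inactive with high probability.

The examples of Theorem 3.2 depend on $m$. On a fixed problem the floor decays faster.

**Theorem 4.2.** *Fix a problem, $b$, and $\beta_1,\beta_2,\gamma,\epsilon$ satisfying Assumption 3.1. Let $M_3\in\mathbb R^d$ have entries $\mathbb E[(\partial_iF^{\mathcal B}(w^*))^3]$. As $m\to\infty$, Online VRADAM satisfies*
$$\limsup_{t\to\infty}\Big\|\nabla F(w_t)-\frac{M_3}{2\epsilon m^2}\Big\|=O(m^{-5/2})\quad\text{almost surely.}$$
*Its floor is therefore $O(m^{-4})$. If $M_3\ne0$, both the lower and the upper limit of $F(w_t)-F^*$ are $\Theta(m^{-4})$.*

The leading term does not involve $\beta_1,\beta_2$ or $\gamma$, so no fixed choice of these parameters removes it.

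## A Proofs

### A.1 Technical Lemmas

In either method, one coordinate of the update direction has the form
$$\Phi(x)=\frac{\sum_ja_jx_j}{\sqrt{\|x\|_q^2+\epsilon}},\qquad\|x\|_q^2=\sum_jq_jx_j^2,$$
where $x$ is a sequence of gradients and $a,q$ are probability vectors. For Adam, $a_j\propto\beta_1^j$ and $q_j\propto\beta_2^j$, where $j\ge0$ is the lag and gradients before time 1 are zero. For inner step $k$ of Online VRADAM, $a_j\propto\beta_1^{k-j}$ and $q_j\propto\beta_2^{k-j}$ for $1\le j\le k$. In both cases
$$\sum_ja_j^2/q_j\le K^2:=(1-\beta_2)^{-1}(1-\beta_1^2/\beta_2)^{-1}.$$
Write $\phi(\nu)=\nu/\sqrt{\nu^2+\epsilon}=\Phi(\nu\mathbf 1)$.

**Lemma A.1.** *With respect to $\|\cdot\|_q$, we have $|\Phi|\le K$, $\|\Phi'\|\le K/\sqrt\epsilon$ and $\|\Phi''\|\le6K/\epsilon$. If $\tau=\sqrt{\nu^2+\epsilon}$, then*
$$|\Phi(\nu\mathbf 1+\Delta)-\phi(\nu)|\le2K\min\{1,\|\Delta\|_q/\tau\},\tag{2}$$
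$$|\Phi(\nu\mathbf 1+\Delta)-\phi(\nu)-\Phi'(\nu\mathbf 1)\Delta|\le12K\|\Delta\|_q^2/\tau^2.\tag{3}$$

**Proof:** Regard $X=(x,\sqrt\epsilon)$ as a vector in a Hilbert space. By Cauchy–Schwarz, $\Phi$ is a linear functional of norm at most $K$ applied to $X/\|X\|$. The first two derivatives of $X/\|X\|$ have norms at most $1/\|X\|$ and $6/\|X\|^2$. Also, the unit vectors along $X$ and $X_0$ differ by at most $2\|X-X_0\|/\|X_0\|$. This proves everything except (3).

For $\|\Delta\|_q\le\tau/2$, (3) follows from Taylor's formula. Otherwise its left side is at most $3K\|\Delta\|_q/\tau\le6K\|\Delta\|_q^2/\tau^2$. ∎

Let $X$ be a real function of the mini-batch. We define a random sequence $[X]$, linear in $X$.

- For Adam, $[X]$ lists the values of $X$ on independent batches, and $\Gamma=1$.
- For Online VRADAM, let $\Gamma=\sum_{k=1}^m\gamma^{m-k}$ and draw $k$ with probability $\gamma^{m-k}/\Gamma$. Then $[X]=(\bar X_1,\dots,\bar X_k)$ lists the running means over independent batches, and we use the weights of step $k$.

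Define
$$\mathcal H(X)=\mathbb E\,\Phi([X]),\qquad h_i(w)=\mathcal H(\partial_iF^{\mathcal B}(w)).$$
The field $h$ is bounded and Lipschitz by Lemma A.1.

For Online VRADAM, draw an index $l$ from $q$, given $k$. The pair $(k,l)$ has probability at most $\gamma^{m-k}\beta_2^{k-l}$, so every moment of $m-l$ is bounded uniformly in $m$. We have $m/l\le1+m-l$, and hence $0\le m/l-1\le(m-l)(1+m-l)/m$. For every fixed $r\ge1$, it follows that
$$\mathbb E(m/l)^r=1+O(1/m),\tag{4}$$
with a constant depending only on $r,\beta_2,\gamma$. Since $\operatorname{Var}\bar X_l=\operatorname{Var}X/l$, we obtain
$$\mathbb E\|[X-\mathbb EX]\|_q^2\le C\operatorname{Var}X/m.\tag{5}$$
For Adam, (5) is immediate.

**Lemma A.2.** *(i) If $\mu=\mathbb EX$, $s^2=\operatorname{Var}X/m$ and $\tau=\sqrt{\mu^2+\epsilon}$, then*
$$|\mathcal H(X)-\phi(\mu)|\le C\min\{s/\tau,\ s^2/\tau^2\}.$$
*(ii) Let $X=\nu+\rho'Z/p+Y$, where $\nu,\rho'\in\mathbb R$, $Z\in\{0,1\}$, $\mathbb EZ=p$ and $\mathbb EY=0$. With $\pi=mp$ and $\tau=\sqrt{\nu^2+\epsilon}$,*
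$$|\mathcal H(X)-\phi(\nu)|\le C\Big(\pi+\sqrt{\pi|\rho'|/\tau}+\tau^{-1}\sqrt{\operatorname{Var}Y/m}\Big).$$

**Proof:** Part (i) follows from (2), (3) and (5), since the linear term in (3) has mean zero.

For (ii), use (2) and subadditivity of $\min\{1,\cdot\}$. The contribution of $Y$ is bounded by (5). For Online VRADAM, $[Z]=0$ with probability at least $1-\pi$. For Adam,
$$\min\Big\{1,\frac{|\rho'|\,\|[Z]\|_q}{p\tau}\Big\}\le\sum_jZ_j\Big(\frac{|\rho'|\sqrt{q_j}}{p\tau}\Big)^{1/2},$$
and the right side has expectation at most $C\sqrt{p|\rho'|/\tau}$. ∎

**Lemma A.3.** *Both methods satisfy*
$$w_{t+1}=w_t-\Gamma\alpha_th(w_t)+r_t,$$
*where $\sum r_t$ converges almost surely and*
$$\mathbb E\sup_T\Big\|\sum_{t\le T}r_t\Big\|\le C'\big(\|\alpha\|_2+\|\alpha\|_2^2\big).$$
*Here $\|\alpha\|_2^2=\sum\alpha_t^2$, and $C'$ may depend on everything except the learning rates.*

**Proof:** For Online VRADAM, $|\Phi|\le K$ gives $\|w_{t,k}-w_t\|\le C'\alpha_t$. So $g_k$ is within $C'\alpha_t$ of the running mean at $w_t$. Since $\Phi$ is Lipschitz, $r_t$ is $\alpha_t$ times a bounded martingale difference, plus $O(\alpha_t^2)$. Martingale convergence and Doob's inequality give the claim.

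For Adam, extend the independent batches to $t\le0$, where we set $w_t=w_1$ and $\alpha_t=0$. Let $\mathcal F_t$ be generated by the batches up to time $t$, and let $\vartheta=\sqrt{\beta_2}$. Define $H_t(w)$ by applying $\Phi$ coordinatewise to $(\nabla F^{\mathcal B_{t-j}}(w))_{j\ge0}$. The actual direction differs from $H_t(w_t)$ by at most
$$C'\Big(\vartheta^t+\sum_j\vartheta^j\|w_t-w_{t-j}\|\Big).\tag{6}$$
For deterministic $w$, write $H_t(w)-h(w)=\sum_{j\ge0}\Delta_{t,j}(w)$, where
$$\Delta_{t,j}(w)=\mathbb E[H_t(w)\mid\mathcal F_{t-j}]-\mathbb E[H_t(w)\mid\mathcal F_{t-j-1}].$$

There are finitely many batches, so Assumption 3.1 makes the difference of any two batch gradients bounded and Lipschitz in $w$. By the bounds on $\Phi'$ and $\Phi''$, replacing $\mathcal B_{t-j}$ changes $H_t$ by a function whose supremum and Lipschitz constant are at most $C'\vartheta^j$. The same bounds hold for $\Delta_{t,j}$. Replacing each $\Delta_{t,j}(w_t)$ by $\Delta_{t,j}(w_{t-j})$ therefore costs another error of the form (6).

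We have $\|w_t-w_{t-j}\|\le C'\sum_{l=1}^j\alpha_{t-l}$. By Cauchy–Schwarz, the errors (6), multiplied by $\alpha_t$, sum to at most $C'(\|\alpha\|_2+\|\alpha\|_2^2)$.

For fixed $j$, the series $\sum_t\alpha_t\Delta_{t,j}(w_{t-j})$ is a martingale, because $w_{t-j}$ is $\mathcal F_{t-j-1}$-measurable. It converges, and the supremum of the norms of its partial sums has expectation at most $C'\vartheta^j\|\alpha\|_2$. Summing over $j$ and using dominated convergence finishes the proof. ∎

We will use the corrected sequence $w'_t=w_t+\sum_{s\ge t}r_s$. Almost surely,
$$w'_{t+1}=w'_t-\Gamma\alpha_th(w_t),\qquad w'_t-w_t\to0.\tag{7}$$

**Lemma A.4.** *Let $V$ be $c$-strongly convex with a Lipschitz gradient, and let $B,B'>0$. Consider a run satisfying (7). Suppose that $\langle\nabla V(w_t),h(w_t)\rangle\ge B'$ for all large $t$ with $\|\nabla V(w_t)\|\ge B$. Then $\limsup_tV(w_t)-\min V\le2B^2/c$.*

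**Proof:** Outside the compact set $\{V-\min V\le2B^2/c\}$, strong convexity gives $\|\nabla V\|\ge2B$. If $t$ is large and $w'_t$ lies outside this set, then (7) and boundedness of $h$ give
$$V(w'_{t+1})\le V(w'_t)-\Gamma\alpha_t(B'-o(1)).$$
Since $\sum\alpha_t=\infty$, the set is visited infinitely often. A step from inside it increases $V$ by $o(1)$, and late steps from outside decrease $V$. This proves the bound for $w'_t$, and hence for $w_t$. ∎

### A.2 Proof of Theorem 3.2 and Corollary 3.3

Replace $f_n(w)$ by $\ell f_n(w/\ell)$ and $w_1$ by $\ell w_1$. The new run is $\ell$ times the old run with learning rates $\alpha_t/\ell$. The strong convexity constant is divided by $\ell$, while the variance and the values of $c(F-F^*)$ at corresponding points are unchanged. It therefore suffices to construct one problem, with any $c$, that works whenever $\|\alpha\|_2$ is small enough. Unused coordinates receive the noise-free loss $cw_i^2/2$ and start at zero.

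Given $\pi_0\in(0,1)$, we take
$$N=\lceil mb/\pi_0\rceil,\qquad p=b/N,\qquad\pi=mp\in[\pi_0/2,\pi_0].$$
A large constant $C_0=C_0(\beta_1,\beta_2,\gamma)$ will be fixed in Case 2.

**Case 1: $\min\{d,\lambda/\epsilon\}\le C_0$.** Here a rescaled one-dimensional example of the Wang–Klabjan type suffices. Let $\pi_0=\iota\min\{1,\lambda/\epsilon\}$ for a small constant $\iota$, let $\rho=\sqrt{\pi\lambda}$, and take
$$f_n(w)=w^2/2+\rho(N\mathbf 1_{\{n=1\}}-1)w,\qquad w_1=0.$$
The batch gradient is $w-\rho+\rho Z/p$ with $Z=\mathbf 1_{\{1\in\mathcal B\}}$. Its variance is at most $\rho^2/p=\sigma^2$.

For $w\le\rho/2$, put $\nu=w-\rho$ and $\tau=\sqrt{\nu^2+\epsilon}$. Then $\rho/\tau\le2|\phi(\nu)|$, and
$$|\phi(\nu)|\ge\phi(\rho/2)\ge\tfrac13\min\{1,\rho/\sqrt\epsilon\}\ge\frac{\pi}{3\sqrt\iota}.$$
For small $\iota$, Lemma A.2(ii) gives $h(w)\le-\phi(\rho/2)/2$ on this half-line. By (7), $\liminf w_t\ge\rho/2$ almost surely. The floor is thus at least $\pi\lambda/8$. This is at least $\mathcal E/C$, because $\mathcal E\le C_0\lambda\min\{1,\lambda/\epsilon\}$.

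**Case 2: $\min\{d,\lambda/\epsilon\}>C_0$.** We use the Ratchet Problem, for which $c=\rho\kappa$ and $F^*=0$. The free parameters are chosen in the order
$$A\text{ large},\quad\pi_0\text{ small},\quad C_0\text{ large},\quad\kappa\text{ small},\quad\xi\text{ small},\quad\Lambda\text{ large}.$$
The constant $A$ is absolute, so $e$ and its derivatives have absolute bounds. The constants $\pi_0,C_0$ depend only on $\beta_1,\beta_2,\gamma$. The last three parameters may depend on all the data except the learning rates.

***Step 1: variance and convexity.*** Differentiation gives, everywhere,
$$\|\nabla_{z_i}\chi_n\|\le C(\mathbf 1_{\{i\in I_n\}}+1/Q),\qquad\nabla_y\chi_n=0.$$
Hence, with an absolute constant $C_1$,
$$\|\nabla f_n-\nabla F\|^2\le C_1N^2\rho^2P/Q.\tag{8}$$
Only $Q$ samples have nonzero noise. The batch variance is at most $1/b$ times the sample variance, and so at most $C_1N\rho^2P/b=C_1m\rho^2P/\pi$. Choose
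$$P'=\Big\lfloor\min\Big\{\frac d3-1,\frac{\pi\lambda}{4C_1\epsilon}\Big\}\Big\rfloor,\quad Q=\min\{P',N\},\quad P=Q\lfloor P'/Q\rfloor,\quad\rho^2=\frac{\pi\lambda}{C_1P}.$$
The variance is then at most $\sigma^2$, the dimension is at most $d$, and $P\ge P'/2$. Enlarging $C_0$ makes $P$ as large as needed. Moreover,
$$\rho\ge2\sqrt\epsilon,\qquad\rho^2P^2\ge\mathcal E/C,\qquad Q=N\ \text{ or }\ Q=P.\tag{9}$$

Let $\Pi$ be the orthogonal projection $(y,z)\mapsto(0,(z_i-\bar z)_i)$. Then $\nabla^2F\succeq cI+\rho\Lambda\Pi$. Along $\ker\Pi$, the factors $\psi(z_i-\bar z)$ are constant and of size $O(\xi)$. For small $\xi$, the quadratic form of $\nabla^2(f_n-F)$ on $\ker\Pi$ therefore has norm at most $c/4$.

The full Hessian of $f_n-F$ has norm at most some $L'$ independent of $\Lambda$. For $v=v_0+v_1$ with $v_1=\Pi v$,
$$v^\top\nabla^2f_n\,v\ge c\|v\|^2-\tfrac c4\|v_0\|^2-2L'\|v_0\|\|v_1\|+(\rho\Lambda-L')\|v_1\|^2.$$
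This is at least $\frac c2\|v\|^2$ once $\rho\Lambda\ge L'+4L'^2/c$.

***Step 2: the noisy coordinates follow $y$.*** We study the equation $\dot w=-h(w)$. Put
$$x=Dy,\qquad\bar y=\frac{y_1+y_2+y_3}3,\qquad\theta=\frac{\kappa\bar y}P,\qquad\zeta_i=\Lambda(z_i-x/8)-e(x/8),$$
and let $\mathcal W=\{\|x\|_\infty\le3R,\ \max_i\|\zeta_i\|_\infty\le1\}$. The $y$-coordinates have no noise, so $\dot y_j=-\phi(\partial_{y_j}F)$ and $|\dot x_j|\le2$.

In $\mathcal W$ we have $\|z_i-x/8\|=O(1/\Lambda)$. For large $\Lambda$, the function $\psi$ acts as the identity near each point of $\mathcal W$. Thus $\bar\chi$ vanishes there, and
$$\nabla_{z_i}\chi_n=(\mathbf 1_{\{i\in I_n\}}-1/Q)\,e(\bar z)+O(1/(Q\Lambda)).$$
Fix $i\in I_n$, and let $Z=\mathbf 1_{\{n\in\mathcal B\}}$ and $T=|\mathcal B\cap\{1,\dots,Q\}|$. Then
$$\partial_{z_{ij}}F^{\mathcal B}=\nu+\rho e_j(\bar z)Z/p+Y,$$
where
$$\nu=\partial_{z_{ij}}F-\rho e_j(\bar z)=\rho\big(\zeta_{ij}+O(\kappa+1/\Lambda)\big),\qquad Y=\rho e_j(\bar z)\Big(1-\frac T{Qp}\Big)+O\Big(\frac\rho{p\Lambda}\Big).$$
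Unbiasedness gives $\mathbb EY=0$. If $Q=N$, then $T$ is constant. Otherwise $Q=P$ and $\operatorname{Var}T\le Qp$. In either case,
$$\sqrt{\operatorname{Var}Y/m}\le C\rho\big((P\pi)^{-1/2}+(p\Lambda)^{-1}\big).$$

Suppose that $\zeta_{ij}=\pm1$. Then $\pm\nu\ge0.9\rho$, so $\pm\phi(\nu)\ge3/4$ by (9). Lemma A.2(ii) and our choice of parameters give
$$\pm h_{z_{ij}}\ge\tfrac34-C\big(\sqrt\pi+(P\pi)^{-1/2}+(p\Lambda)^{-1}\big)\ge\tfrac12.$$
Consequently $\pm\dot\zeta_{ij}\le\Lambda(-\frac12+\frac14)+C<0$. A solution starting in $\mathcal W$ therefore has $\max_i\|\zeta_i\|_\infty<1$ at positive times, for as long as $\|x\|_\infty\le3R$.

***Step 3: one third of a turn.*** Let $\mathcal S_j$ be the compact set defined by
$$|\theta-A|\le A,\qquad\max_i\|\zeta_i\|_\infty\le1,\qquad|x_{j-1}-x_j-3|\le1,\qquad|x_{j+1}-R-\theta|\le4.$$
Consider a solution starting in $\mathcal S_j$ with $\theta=\theta_0$. We claim that it reaches the interior of $\mathcal S_{j+1}$ at a time in $[1,2R]$, and that at this time
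$$|\theta-A|<\Big(1-\frac\kappa{2P}\Big)|\theta_0-A|+\frac{\kappa A}{8P}.\tag{10}$$

The argument is the same for each $j$, so take $j=1$. By (1),
$$\frac{\nabla_yF}{\rho P}=U(x)+\frac{\kappa y}P-\frac1{8P}\sum_iD^\top\zeta_i.$$
In $\mathcal W$ and up to time $2R$, the last term has entries of size at most $1/4$, and $|\kappa y_j/P-\theta_0|\le5R\kappa/P\le1/4$. Put $\eta=1/(100R)$. By (9), $\phi(\rho P)\ge1-\eta$ for large $P$. We obtain two rules:

- If $U_j(x)+\theta_0\ge2$, then $\dot y_j\in[-1,-1+\eta]$. We say that $y_j$ *falls*.
- If $U_j(x)+\theta_0\le-2$, then $\dot y_j\in[1-\eta,1]$. We say that $y_j$ *rises*.

In the rest of this step, $O(1)$ is bounded independently of $A$. This covers the accumulated speed errors, since $2R\eta<1$. Each estimate is made up to the first failure of the standing conditions, and shows that none fails before its stage ends.

Let $R_0=R+\theta_0\in[10A,12A]$. Recall that $x_1+x_2+x_3=0$. Initially $x_2=R_0+O(1)$, while $x_1$ and $x_3$ equal $-R_0/2+O(1)$. We also have
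$$U^1+\theta_0\mathbf 1=(R_0-x_3,\ \ x_3-A+\theta_0,\ \ A-R+\theta_0),$$
$$U^2+\theta_0\mathbf 1=(A-R+\theta_0,\ \ R_0-x_1,\ \ x_1-A+\theta_0).$$

*The first stage ends when $x_3=R_0-2$.* Initially $x_1$ is the smallest entry by a margin of at least 2, so $U=U^1$. While this holds, $y_1$ falls and $y_3$ rises. Hence $\dot x_3\in[2-2\eta,2]$ and $\dot x_1\le\eta$.

The coordinate $y_2$ rises while $x_3\le A-\theta_0-2$, and falls once $x_3\ge A-\theta_0+2$. The transition takes time $O(1)$. Thus $\dot x_2=O(\eta)$ before it and $\dot x_2=-2+O(\eta)$ after it. The stage lasts $3R_0/4+O(1)$ and ends with
$$x_2=A-\theta_0+O(1).$$
Throughout the stage, $x_3-x_1$ increases, $x_1\le-5A+O(1)$, and $x_2\ge-A-O(1)$. So $U=U^1$ persists.

*The second stage ends when $x_1-x_2=3$.* While $|x_3-R_0|\le3$, we have $x_1\le-R_0/2+3$, and $U$ is a convex combination of $U^1$ and $U^2$. Both displayed vectors have second entry at least 2 and third entry at most $-2$. So $y_2$ falls and $y_3$ rises, which gives $\dot x_2=-2+O(\eta)$ and $\dot x_3\ge-\eta$.

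If $x_3\ge R_0+2$, both first entries are at most $-2$, so $y_1$ rises and $\dot x_3\le\eta$. Therefore $|x_3-R_0|\le2+2R\eta<3$ persists. The stage ends with $x_2=-R_0/2+O(1)$ and lasts $R_0/4+(A-\theta_0)/2+O(1)$.

In both stages $\|x\|_\infty\le12A+O(1)<3R$. The total duration is
$$R_0+(A-\theta_0)/2+O(1)\in(1,2R),$$
and $y_3$ rises throughout. Now $\bar y=y_3+(x_2-x_3)/3$, and $x_2-x_3$ changes by $-3R_0+O(1)$. Hence $\bar y$ changes by $(A-\theta_0)/2+O(1)$. For large $A$ this gives (10), and in particular $|\theta-A|<A$. The other inequalities defining $\mathcal S_2$ are also strict, which proves the claim.

***Step 4: the random iterates.*** Let $\mathcal S=\mathcal S_1\cup\mathcal S_2\cup\mathcal S_3$. Call a point a *successor* of $w\in\mathcal S$ if it lies in the interior of $\mathcal S$ and satisfies (10) with $\theta_0=\theta(w)$.

This relation is open, the flow is continuous, and $\mathcal S$ is compact. By Step 3 there is therefore a $\delta_0\in(0,1)$ with the following property. For each $w\in\mathcal S$, at some time in $[1,2R]$, the entire $\delta_0$-ball around the solution from $w$ consists of successors of $w$.

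Assign duration $\Gamma\alpha_t$ to iteration $t$. Since $h$ is bounded and Lipschitz, Gronwall's inequality gives a $\delta_1\in(0,1/\Gamma)$ such that, on the event
$$\sup_t\alpha_t\le\delta_1,\qquad\sup_T\Big\|\sum_{t\le T}r_t\Big\|\le\delta_1,$$
the iterates after any index $t$ stay within $\delta_0$ of the solution from $w_t$ for time $2R$. By Lemma A.3 and Markov's inequality, this event has probability at least $1-\delta$ when $\|\alpha\|_2$ is small.

Start in $\mathcal S_1$ with $\theta=0$ and all $\zeta_i=0$. Then
$$cF(w_1)\le C\rho^2P\kappa(\kappa+1/\Lambda)\le\delta$$
for small $\kappa$. On the event above, the run contains an infinite chain of successors, separated by times at most $2R$. Along this chain, (10) gives $\limsup|\theta-A|\le A/4$. Between its terms, $\theta$ changes by at most $(2R+1)\kappa/P\le1$. Thus $\theta(w_t)\ge1$ for all large $t$, and by (9),
$$cF(w_t)\ge\tfrac32(\rho\kappa\bar y)^2=\tfrac32\rho^2P^2\theta^2\ge\mathcal E/C.$$
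This proves Theorem 3.2. ∎

For Corollary 3.3, the hypotheses with a large enough $C$ put us in Case 2 with $P'\ge N$. Then $Q=N$, and the right side of (8) equals $N\pi\lambda=\sigma^2$. They also make $\mathcal E$ exceed the constant in Theorem 3.2. The conclusion follows from $\|\nabla F\|^2\ge2c(F-F^*)$. ∎

### A.3 Proof of Theorem 4.1

Fix $w$. Let $g=\nabla F(w)$ and $s_i^2=\operatorname{Var}(\partial_iF^{\mathcal B}(w))/m$, so that $\sum_is_i^2\le\lambda$. Lemma A.2(i) gives
$$g_ih_i(w)\ge g_i\phi(g_i)-C|\phi(g_i)|\min\{s_i,s_i^2/\sqrt\epsilon\}.$$
We have $|\phi(g_i)|\le\phi(\|g\|)$ and $\sum_ig_i\phi(g_i)\ge\|g\|\phi(\|g\|)$. Also,
$$\sum_i\min\{s_i,s_i^2/\sqrt\epsilon\}\le\min\{\sqrt{d\lambda},\lambda/\sqrt\epsilon\}=\sqrt{\mathcal E}.$$
Therefore
$$\langle g,h(w)\rangle\ge\phi(\|g\|)\big(\|g\|-C\sqrt{\mathcal E}\big).\tag{11}$$
Lemma A.4 with $V=F$ and $B=2C\sqrt{\mathcal E}$ proves the first assertion.

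If $w_t$ converges, then (7) and $\sum\alpha_t=\infty$ force $h=0$ at the limit. There Lemma A.2(i) gives $|g_i|\le C\min\{s_i,s_i^2/\sqrt\epsilon\}$. Hence $\|g\|^2\le C\min\{\lambda,\lambda^2/\epsilon\}$, and strong convexity proves the second assertion. ∎

Now suppose that Online VRADAM uses the projection of Wang and Klabjan. Under parts (1) and (3) of their Assumption 5.1, they prove that it does not increase $F$. It also keeps the snapshots in a ball, so the variance bound is needed only there. Smoothness and the first paragraph of the proof of Lemma A.3 give
$$F(w_{t+1})\le F(w_t)-\Gamma\alpha_t\langle\nabla F(w_t),h(w_t)\rangle+r'_t,$$
where $\sum r'_t$ converges almost surely. Using (11), the argument of Lemma A.4 applies to $F(w_t)+\sum_{s\ge t}r'_s$ and yields the same bound $C\mathcal E/c$.

### A.4 Proof of Theorem 4.2

Here the constants in $O(\cdot)$ may depend on the fixed data, but not on $m$. By Theorem 4.1, almost surely $\|w_t-w^*\|=O(1/m)$ for all large $t$.

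Fix such a point $w$ and a coordinate $i$. Write $X=\partial_iF^{\mathcal B}(w)=\mu+Y$ with $\mathbb EY=0$. Then $\mu=O(1/m)$, the variable $Y$ is bounded, and $\mathbb EY^3=(M_3)_i+O(1/m)$.

Since $|(1+s)^{-1/2}-1+s/2|\le s^2$ for $s\ge0$,
$$\sqrt\epsilon\,\Phi(x)=\sum_ja_jx_j-\frac1{2\epsilon}\sum_{j,l}a_jq_lx_jx_l^2+O(\|x\|_q^5).$$
Hoeffding's inequality gives $\mathbb E|\bar X_l|^5=O(l^{-5/2})$ for $l\le m$. By Jensen's inequality and (4), the remainder at $x=[X]$ has expectation $O(m^{-5/2})$. Independence of the batches gives
$$\mathbb E[\bar X_j\bar X_l^2]=\mu^3+\mu\operatorname{Var}(Y)\Big(\frac1l+\frac2{\max\{j,l\}}\Big)+\frac{\mathbb EY^3}{l\max\{j,l\}}.$$
The coefficient of $\mathbb EY^3$ lies between $m^{-2}$ and $l^{-2}$. Averaging and using (4), we obtain
$$\sqrt\epsilon\,h_i(w)=\mu-\frac{(M_3)_i}{2\epsilon m^2}+O\big(|\mu|/m+m^{-5/2}\big).$$

Let $V(w)=F(w)-\langle M_3,w\rangle/(2\epsilon m^2)$, which is $c$-strongly convex. For all large $t$,
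$$\sqrt\epsilon\,h(w_t)=\nabla V(w_t)+O\big(\|\nabla V(w_t)\|/m+m^{-5/2}\big).$$
For large $m$, Lemma A.4 applies with $B=O(m^{-5/2})$. Smoothness then gives $\limsup_t\|\nabla V(w_t)\|=O(m^{-5/2})$, which is the stated estimate.

Finally, if $L$ is the Lipschitz constant of $\nabla F$, then
$$\frac{\|\nabla F\|^2}{2L}\le F-F^*\le\frac{\|\nabla F\|^2}{2c}.$$
This gives both assertions about the floor. ∎
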